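# Sharp Memory Asymptotics for Sequential Detection of a Poisson-to-Hawkes Change with a Power-Law Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with the exact leading constant, how much memory is needed to detect the onset of mutual excitation almost as quickly as possible. The data are independent Poisson streams before the change and a known stable Hawkes network afterwards. The influence matrix has rank $r$, and all edges share a kernel proportional to $(c+t)^{-p}$, $p>1$. The memory-efficient CUSUM of Wang, Xie, Xie, Cuozzo and Mak keeps the events of the last $B$ time units. We allow any procedure that reads such a window, $B\ge1$, and carries $M$ further bits between updates. We require an average run length of at least $e^b$ and a delay within a factor $1+\varepsilon$ of the first-order optimum, where $\varepsilon=b^{-\theta}$ and $0<\theta<\min\{1,p-1\}$. As $b\to\infty$, the smallest possible $M$ is

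$$
\frac{r\,[\log(1/\varepsilon)-(2p-1)\log B]_+^3}{24\pi^2(2p-1)\log 2}+o\big(\log^3(1/\varepsilon)\big).
$$

Truncation with a statistic of logarithmic precision therefore needs a window polynomial in $1/\varepsilon$. A CUSUM with a compressed history needs only a unit window and order $\log^3(1/\varepsilon)$ bits, and no procedure improves on its leading constant.

## 1 Introduction

Hawkes processes describe event streams in which each event raises the rate of later ones. In many applications this influence fades slowly. The standard example is the Omori law for aftershocks, under which it decays as a power of the elapsed time (Ogata, 1988). The likelihood of the next event then depends on every earlier event, so a monitor that runs indefinitely must decide what to remember.

Wang et al. (2021) developed a CUSUM procedure for Hawkes networks and made it memory-efficient by truncating the kernels at a width $B$. They bounded its storage by the number of events in the window and illustrated the effect of $B$ numerically. This leaves open how large $B$ must be, and how much storage a different procedure could save without detecting later.

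Several lines of work bear on this question. In Lai (1998), first-order lower bounds on the delay were derived for dependent data, without a memory constraint. Testing with finite memory goes back to Hellman and Cover (1970), and the theory surveyed by Berg et al. (2023) concerns independent samples. Streaming summaries under polynomial decay were studied by Cohen and Strauss (2003) and Braverman et al. (2019). In Andersson and Yehudayoff (2025), space lower bounds were proved for online convolution by algorithms restricted to continuous operations. Cao (2026) and Song (2026) studied how many exponential modes a sequence model needs to represent power-law memory.

Two results come closest to our formula. First, a power law can be approximated to accuracy $\varepsilon$ by order $\log^2(1/\varepsilon)$ exponentials (Beylkin and Monzón, 2010). With logarithmic precision for each, this already suggests a cubic upper bound, though not its constant. Second, Aurzada et al. (2013) obtained cubic-logarithmic small-ball probabilities, with exact constants, for a family of smooth Gaussian processes. Neither result limits what a detection procedure can do. Such a procedure outputs only an alarm, need not compute the intensity, and observes non-Gaussian data.

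In this paper, we find the leading term of the memory requirement for a change from Poisson streams to a stable Hawkes network with a common power-law kernel. The lower bound covers all procedures, including randomized and time-varying ones. It shows that a nearly optimal detector must be able to predict the intensity, and then bounds how often a short message allows such a prediction. The matching procedure is a deterministic CUSUM that repeatedly replaces old events by a surrogate with almost the same future influence.

Section 2 describes the model. Section 3 states the results and the procedure, Section 4 draws the consequences for truncation, and Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Network Point Processes

Let $N=(N^1,\dots,N^D)$ count the events on $D$ nodes. Fix base rates $\mu\in(0,\infty)^D$ and a nonzero, nonnegative influence matrix $A=(\alpha_{ij})$ of spectral radius less than one. Write $r=\operatorname{rank}A$, and let

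$$
\varphi(t)=(p-1)c^{p-1}(c+t)^{-p},\qquad c>0,\quad p>1,\qquad a=p-\tfrac12 .
$$

Under $\mathbb P_\kappa$, the nodes are independent Poisson processes with rates $\mu$ up to the change-point $\kappa$. Afterwards the intensity vector is

$$
\lambda(t)=\mu+A\int_{(\kappa,t)}\varphi(t-v)\,dN_v .
$$

Under $\mathbb P_\infty$ there is no change. This is case (i) of the set-up in Wang et al. (2021, Section 3.1). Pre-change events do not excite, so the post-change process is independent of the history $\mathcal H_\kappa$.

We use the cluster representation of Hawkes and Oakes (1974). Immigrants arrive at rates $\mu$, and an event at node $j$ and time $v$ has children at node $i$ at rate $\alpha_{ij}\varphi(\cdot-v)$. By stability, the size of a cluster has a finite exponential moment. The stationary mean intensity is $\bar\lambda=(\mathrm{Id}-A)^{-1}\mu$.

Throughout, $b\to\infty$, logarithms are natural, and $Z=(\log b)^{3/2}$. Constants $C$ may depend on the fixed parameters, but not on $b$, $B$, $\kappa$ or $\mathcal H_\kappa$.

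**Lemma 2.1.** *Under $\mathbb P_\kappa$, we have $|\mathbb E\lambda(\kappa+t)-\bar\lambda|\le C(1+t)^{1-p}$. The post-change counts on unit intervals and the variables $\lambda(t)$ have bounded moments of every order, and the same holds for the stationary process.*

*Let $\mathcal E$ be the event that, on every interval $J\subset[\kappa-1,\kappa+4b^2]$ with integer endpoints, the vector of post-change counts is within $Z|J|^{1/2}$ of its mean. Then $\mathbb P_\kappa(\mathcal E^c)$ decays faster than every power of $b$.*

On $\mathcal E$, the post-change unit counts and $|\lambda(t)|$ are at most $CZ$ up to time $\kappa+3b^2$.

### 2.2 Information Rate

For positive vectors $x,y$, put

$$
\operatorname{kl}(x,y)=\sum_i\big(x_i\log(x_i/y_i)-x_i+y_i\big).
$$

Let $I\in(0,\infty)$ be the mean of $\operatorname{kl}(\lambda,\mu)$ under the stationary post-change law. Fix

$$
0<\theta<\min\{1,p-1\},\qquad \varepsilon=b^{-\theta}.
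$$

This range makes the start-up of the Hawkes process negligible at relative accuracy $\varepsilon$, in the following sense.

**Lemma 2.2.** *For all $t\ge0$, $\mathbb E_\kappa\int_\kappa^{\kappa+t}\operatorname{kl}(\lambda,\mu)\le It$. Moreover, uniformly over integer-valued, possibly randomized stopping times $\tau\in[\kappa,\kappa+2b^2]$,*

$$
\Big|\mathbb E\int_\kappa^\tau \operatorname{kl}(\lambda,\mu)\,dt-I\,\mathbb E(\tau-\kappa)\Big|\le o(\varepsilon)\,\big(b+\mathbb E(\tau-\kappa)\big),
$$

*where $\mathbb E=\mathbb E_\kappa[\,\cdot\mid\mathcal H_\kappa]$.*

## 3 Detection with Limited Memory

### 3.1 Problem Set-up

As in Wang et al. (2021), procedures are updated on a fixed grid. We take the grid size as the unit of time.

A *procedure with window $B\ge1$ and $M$ bits* has a state $S_n$ in a set of at most $2^M$ elements. At time $n$ it reads $S_{n-1}$, the exact events in $(n-1-B,n]$, and a fresh independent random seed. It then either raises the alarm, setting $T=n$, or writes $S_n$. The update may be any measurable rule and may depend on $n$. Only the state carried between updates is charged.

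The average run length (ARL) is $\mathbb E_\infty T$. We measure the expected detection delay (EDD) by either of

$$
\sup_\kappa\mathbb E_\kappa[T-\kappa\mid T>\kappa]\ \le\ \sup_\kappa\operatorname*{ess\,sup}\mathbb E_\kappa[(T-\kappa)^+\mid\mathcal H_\kappa],
$$

due to Pollak (1985) and Lorden (1971), respectively. Here $\mathcal H_\kappa$ includes the seeds already used. Let $M^*(b,B)$ be the least memory of a procedure with window $B$ that satisfies

$$
\mathrm{ARL}\ge e^b,\qquad \mathrm{EDD}\le(1+\varepsilon)\,b/I. \tag{3.1}
$$

**Theorem 3.1 (Memory requirement).** *In the model of Section 2, with $\varepsilon=b^{-\theta}$ and $0<\theta<\min\{1,p-1\}$, for any $B=B(b)\ge1$ and either definition of the EDD,*

$$
M^*(b,B)\log2=\frac{r\,[\log(1/\varepsilon)-(2p-1)\log B]_+^3}{24\pi^2(2p-1)}+o\big(\log^3(1/\varepsilon)\big).
$$

The leading term depends on the network only through the rank of $A$. The theorem follows from Theorems 3.2 and 3.3 below, which have the same assumptions.

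### 3.2 A Lower Bound for All Procedures

**Theorem 3.2.** *Every procedure with $\mathrm{ARL}\ge e^b$, even with unlimited memory, has Pollak delay at least $(1-o(\varepsilon))b/I$. If a procedure with window $B$ and $M$ bits satisfies (3.1) for Pollak's delay, then for large $b$,*

$$
M\log 2\ge\frac{r\,[\log(1/\varepsilon)-(2p-1)\log B]_+^3}{24\pi^2(2p-1)}-C(\log b)^2\log\log b .
$$

The first assertion justifies $b/I$ as the benchmark in (3.1). For the second, we move groups of old events that have no descendants. This changes the future intensity but leaves all future events unchanged. The procedure can therefore know the positions of these groups only through its state.

### 3.3 A CUSUM with Compressed History

The construction rests on an economical expansion of analytic functions.

**Lemma 3.1.** *For every large integer $K$ there are $\omega<\pi$, $\rho>0$ and real $C^1$ functions $e_0,e_1,\dots$ on $[1/2,2K]$ with the following properties.*

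1. *$|e_k|+|e_k'|\le C_Ke^{-\rho k}$.*
2. *Every $f$ that is analytic and bounded by one on $\{|\arg y|<\omega\}$ equals $\sum_kc_ke_k$ on $[1/2,2K]$, with $|c_k|\le1$.*
3. *$\rho\log K\to\pi^2$ as $K\to\infty$.*

Fix such a $K\ge4$ and a number $\theta'\in(\theta,1)$, and put $\delta=b^{-\theta'/2}$. We may assume $B\le b$, by ignoring the rest of a longer window. Let $j_0$ be the largest integer with $2K^{j_0}-1\le B$. Let $j_1$ be the least integer $j\ge j_0$ with $K^{-aj}\le\delta$.

**Levels.** We encode the data by the centered signed measure

$$
\nu(dv)=A(dN_v-\bar\lambda\,dv),
$$

taking no events to occur before time zero. Its values lie in the $r$-dimensional range of $A$. At time $n$ the procedure holds a surrogate $\hat\nu_n$ for the part of $\nu$ up to time $n-1$.

A *$j$-cell* is an interval $(v,v+K^j]$ with $v$ a multiple of $K^j$. With $t_j(n)=K^j(\lfloor n/K^j\rfloor-1)$, *level $j$* at time $n$ is the interval $(t_{j+1}(n),t_j(n)]$. It consists of at most $2K$ $j$-cells, and its points have ages between $K^j$ and $2K^{j+1}$. The surrogate is supported on levels $0,\dots,j_1$.

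A $j$-cell with left endpoint $v$ is *regular* if

$$
|\hat\nu(v,u]|\le R_j:=C_1ZK^{j/2}\quad\text{for all }u\text{ in the cell}.
$$

The constant $C_1$ is fixed in Section D. To *erase* a cell is to set the surrogate to zero on it.

**Codes.** Let $n$ be a multiple of $K^j$. The moments of level $j$ are

$$
m_k=\int_{\text{level }j}e_k\big((n-v)K^{-j}-\tfrac12\big)\,\hat\nu(dv).
$$

Put $\Lambda_j=[\log(R_jK^{-jp}/\delta)]_+$. The *code* of level $j$ has two parts: the exact masses of its $j$-cells, and the moments $m_k$ with $k<\Lambda_j/\rho$. Each of these moments is written in a fixed basis of the range of $A$ and rounded down to multiples of $\delta K^{jp}$.

For every code of a measure with regular cells, fix one such measure as its *representative*, with positions recorded relative to $n$.

**Statistics.** For $t\in(n,n+1]$, let $\hat\lambda(t)$ be the coordinatewise projection onto $[\mu_i,Z^2]$ of

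$$
\bar\lambda+\int\varphi(t-v)\,\hat\nu_n(dv)+\int_{(n-1,t)}\varphi(t-v)\,\nu(dv). \tag{3.2}
$$

Define

$$
\xi_n=\sum_i\int_{(n-1,n]}\Big(\log\frac{\hat\lambda_i(t)}{\mu_i}\,dN^i_t-(\hat\lambda_i(t)-\mu_i)\,dt\Big).
$$

Define $\xi_n'$ in the same way with $\bar\lambda$ in place of $\hat\lambda$. It drives a count-based chart that protects against rare failures of the surrogate.

> **Algorithm 1: CUSUM with compressed history.** Start with $W=W'=0$ and with the code of the zero measure at levels $j_0,\dots,j_1$. At each time $n=1,2,\dots$:
>
> 1. Set $W\leftarrow(W+\lfloor b\xi_n\rfloor/b)^+$ and $W'\leftarrow(W'+\lfloor b\xi'_n\rfloor/b)^+$. Stop if either is at least $b+\log2$.
> 2. Append the restriction of $\nu$ to $(n-2,n-1]$ to the surrogate.
> 3. For each $j\le j_1$ such that $K^j$ divides $n$, the cell $(n-2K^j,n-K^j]$ has just entered level $j$. Erase it if it is not regular. Also erase whatever has left level $j_1$.
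> 4. For each $j\in[j_0,j_1]$ such that $K^j$ divides $n$, replace level $j$ by the representative of its code.

The state consists of $W$, $W'$, the clock $n \bmod K^{j_1+1}$, and the codes of levels $j_0,\dots,j_1$. The lower levels are not stored. They are never compressed, and the erasure of one of their cells depends only on the events in that cell, so they can be recomputed from the window.

**Theorem 3.3 (Performance).** *For fixed $K,\theta'$ and large $b$, Algorithm 1 satisfies (3.1) for Lorden's delay. It uses $M$ bits, where*

$$
M\log2\le\frac{r\,[\theta'\log b-(2p-1)\log B]_+^3}{24(2p-1)\,\rho\log K}+o(\log^3b).
$$

Letting $K\to\infty$ and $\theta'\downarrow\theta$ after $b\to\infty$ gives the upper bound in Theorem 3.1.

## 4 Comparison with Kernel Truncation

Consider Algorithm 2 of Wang et al. (2021) with a Poisson pre-change law. The log-likelihood ratios of its recent candidate change-points are functions of the events in a window of width $B+2$. All older candidates are summarized by one number. Suppose this number is stored with $o(\log^3b)$ bits, which is far more than is needed for precision $1/b$. Theorem 3.2 then shows that, whatever the threshold, (3.1) requires

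$$
B\ge\varepsilon^{-1/(2p-1)+o(1)}.
$$

The window thus holds polynomially many events in $1/\varepsilon$ on average. Reweighting the truncated kernel or correcting its bias cannot avoid this, since the bound covers every update rule.

Algorithm 1 with $B=1$ holds a bounded expected number of events and order $r\log^3(1/\varepsilon)$ bits. Theorem 3.1 also gives every intermediate trade-off. For example, a window equal to the square root of the critical width $\varepsilon^{-1/(2p-1)}$ reduces the required number of bits by a factor that tends to eight.

Finally, let $p\ge2$ and $B=1$. Letting $\theta\uparrow1$ shows that any procedure with $\mathrm{ARL}\ge e^b$ and delay at most $b/I+O(1)$ needs at least

$$
(1-o(1))\,\frac{r\log^3b}{24\pi^2(2p-1)\log2}
$$

bits. By comparison, the two CUSUM statistics in Algorithm 1 occupy $O(\log b)$ bits.

## 5 Conclusion and Discussions

For a Poisson-to-Hawkes change with a common power-law kernel, the storage used by truncation can be reduced from polynomial to cubic-logarithmic in $1/\varepsilon$, and the resulting leading constant is optimal.

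The result is asymptotic. Its leading constant is small, so lower-order terms will dominate at moderate run lengths. Algorithm 1 uses a fixed table of representatives that is not charged as memory, and we make no claim about its running time. The Poisson pre-change law is used both in the information inequality and in the ARL bound. Changes between two Hawkes networks, and networks whose edges have different exponents, are not covered.

---

# Supplementary Material

We use the following integral twice:

$$
\int_0^\infty\log\coth(z/2)\,dz=2\sum_{k\text{ odd}}k^{-2}=\frac{\pi^2}4. \tag{S.1}
$$

## A Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** Let $X_k$ be a sum of $k$ independent variables with density $\varphi$. Summing over generations gives

$$
\bar\lambda-\mathbb E\lambda(\kappa+t)=\sum_{k\ge1}A^k\mu\,\mathbb P(X_k>t).
$$

Here $\mathbb P(X_k>t)\le k\,\mathbb P(X_1>t/k)\le Ck^p(1+t)^{1-p}$, and $A^k$ decays geometrically. This proves the first claim.

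Fix a node $i$ and an interval $J$ with $|J|\ge1$. Suppose a cluster of size $\zeta$, when rooted at $v$, puts $Y(v)$ points of node $i$ in $J$. Then $Y\le\zeta$ and $\int Y(v)\,dv\le\zeta|J|$. For $|s|\le s_0$ with $s_0$ small, the exponential formula for Poisson processes gives, for the post-change count,

$$
\log\mathbb E e^{s(N^i(J)-\mathbb EN^i(J))}\le Cs^2|J|\,\mathbb E[\zeta^2e^{|s|\zeta}]\le Cs^2|J|.
$$

The same holds for the stationary process. This bounds the moments of unit counts, and Minkowski's inequality then bounds those of $\lambda$. Taking $s=\pm s_0|J|^{-1/2}$ and summing over $O(b^4)$ intervals gives $\mathbb P(\mathcal E^c)\le Cb^4e^{-Z/C}$. ∎

**Proof of Lemma 2.2.** Measure time from $\kappa$. For a deterministic $h\ge0$, let $\lambda^h$ be the intensity of the network started empty with base rate $\mu+h(\cdot)$. Put $F_h(t)=\mathbb E\int_0^t\operatorname{kl}(\lambda^h,\mu)$. We claim that

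$$
0\le F_h(t)-F_0(t)\le C\int_0^t(|h|+|h|^2). \tag{A.1}
$$

By the cluster representation, $\lambda^h=\lambda^0+u$, where $u\ge0$ is independent of $\lambda^0$. For $x\ge\mu$,

$$
0\le\operatorname{kl}(x+u,\mu)-\operatorname{kl}(x,\mu)\le C|u|(|x|+|u|).
$$

The mean of $u$ is $h$ plus a causal convolution of $h$ with an integrable kernel. Also,

$$
\operatorname{Var}u_i(t)=\sum_j\int_0^th_j(v)\,\mathbb Ef_{ij}(t-v)^2\,dv,
$$

where $f_{ij}$ is the intensity generated at node $i$ by a cluster rooted at node $j$, and $\int f_{ij}^2\le C\zeta^2$. Young's inequality now gives (A.1).

Given its past, the stationary process is a network of this form, with $(\mathbb E|h(s)|^2)^{1/2}\le C(1+s)^{1-p}$. Averaging (A.1) over this $h$ gives $F_0(t)\le It$ for all $t$. For $t\le b$ it also gives

$$
It-F_0(t)\le C\Psi,\qquad \Psi:=\int_0^b(1+s)^{1-p}ds=b^{(2-p)_++o(1)}.
$$

Let $N^*$ be one plus the largest unit count up to time $3b^2$. After a countably valued stopping time in this range, the process is again of the above form, with $|h(s)|\le CN^*(1+s)^{1-p}$.

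Put $Y_k(s)=\int_s^{(k+1)b}(\operatorname{kl}(\lambda,\mu)-I)$. Then

$$
\int_0^\tau(\operatorname{kl}(\lambda,\mu)-I)=\sum_{k\ge0}\mathbf 1\{\tau>kb\}\big[Y_k(kb)-Y_k(\tau\wedge(k+1)b)\big].
$$

Condition each $Y_k$ on the history at its lower limit and apply (A.1). The expectation of the sum is at most

$$
C\Psi\,\mathbb E[(N^*)^2(1+\tau/b)]\le C\Psi Z^2(1+\mathbb E\tau/b)
$$

in absolute value, by Lemma 2.1. Since $1-\theta>(2-p)_+$, we have $\Psi Z^2=o(\varepsilon b)$. ∎

## B Proof of Theorem 3.2

We may assume (3.1), since otherwise the first assertion is immediate.

### B.1 A nearly optimal procedure predicts the intensity

Put $m=\lceil b^2\rceil$. As in Lai (1998), there is an integer $\kappa$ with $\mathbb P_\infty(T>\kappa)>0$ and

$$
\mathbb P_\infty(T\le\kappa+m\mid T>\kappa)\le me^{-b}.
$$

Otherwise we would have $\mathbb E_\infty T<m\sum_{k\ge0}(1-me^{-b})^k=e^b$. Condition on $T>\kappa$, move $\kappa$ to the origin, and write $\mathbb P$ for the law with a change there.

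Let $V_n$ consist of $S_n$ and the events in $(n-B,n]$ if $T>n$. Let it be a single absorbing symbol if $T\le n$. Denote by $H_n$ the relative entropy of its law with the change with respect to its law without the change. Then $H_0=0$.

For $t\in(n,n+1]$, put

$$
\tilde\lambda(t)=\mathbb E[\lambda(t)\mid V_n,\ \text{events in }(n,t)].
$$

By the innovation theorem (Brémaud, 1981), this is the intensity of the events in $(n,n+1]$ given $V_n$. Without a change, these events are Poisson and independent of $V_n$. Moreover, $V_{n+1}$ is a function of $V_n$, these events and a fresh seed. Data processing, the chain rule and the point-process likelihood formula give

$$
H_{n+1}\le H_n+\mathbb E\Big[\mathbf 1\{T>n\}\int_n^{n+1}\operatorname{kl}(\tilde\lambda,\mu)\,dt\Big].
$$

Since $\tilde\lambda$ is a conditional mean, $\operatorname{kl}(\tilde\lambda,\mu)$ is the corresponding conditional mean of $\operatorname{kl}(\lambda,\mu)-\operatorname{kl}(\lambda,\tilde\lambda)$. Apply data processing once more, to the event $\{T\le n\}$. For $n\le m$ we obtain

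$$
\mathbb P(T\le n)(b-\log m)-\log2\le\mathbb E\int_0^{T\wedge n}\big[\operatorname{kl}(\lambda,\mu)-\operatorname{kl}(\lambda,\tilde\lambda)\big]dt. \tag{B.1}
$$

Take $n=m$. Markov's inequality gives $\mathbb P(T>m)\le C/b$, so Lemma 2.2 yields

$$
0\le\mathbb E\int_0^{T\wedge m}\operatorname{kl}(\lambda,\tilde\lambda)\,dt\le I\,\mathbb ET-b+o(\varepsilon b)\le2\varepsilon b. \tag{B.2}
$$

We have not yet used any bound on $B$ or $M$, so this proves the first assertion.

Next take $n=m':=\lfloor b/(2I)\rfloor$ in (B.1). The right side is at most $Im'\le b/2$, and hence

$$
\mathbb P(T>m')\ge\tfrac12-o(1). \tag{B.3}
$$

### B.2 Choice of lags

Put $\Lambda=\frac12\log(1/\varepsilon)$ and define

$$
z_1=\log B+6\log\Lambda,\qquad z_{k+1}=z_k+g_k,\qquad g_k=\frac{\pi^2}{\Lambda-az_k}.
$$

Linearly tapered densities of this kind are familiar in rational approximation (Trefethen et al., 2021).

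If $\Lambda-az_1<\sqrt\Lambda$, the claimed memory bound is trivial. Otherwise continue the recursion until the first index $d+1$ with $\Lambda-az_{d+1}<\sqrt\Lambda$. The gaps $g_k$ increase and are at least $\pi^2/\Lambda$, so $d=O(\Lambda^2)$. For large $b$ we also have $\Lambda-az_{d+1}>0$. Therefore

$$
\begin{aligned}
\Sigma:=\frac12\sum_{k\le d}(\Lambda-az_k)&=\sum_{k\le d}\frac{g_k(\Lambda-az_k)^2}{2\pi^2}
\ge\int_{z_1}^{z_{d+1}}\frac{(\Lambda-az)^2}{2\pi^2}\,dz\\
&=\frac{(\Lambda-a\log B)^3}{6\pi^2a}-O(\Lambda^2\log\Lambda).
\end{aligned} \tag{B.4}
$$

Let $J_k=e^{z_k}[1-\Lambda^{-3},1+\Lambda^{-3}]$ for $k\le d$. These intervals are disjoint and have length at least one. They lie in $(B,L)$, where $L=e^{\Lambda/a}=b^{\theta/(2p-1)}=o(b)$.

For an integer $n\in[L,m'-L]$, let $E_n$ be the sum over $l\le d$ of the average of $\operatorname{kl}(\lambda,\tilde\lambda)$ on $n+J_l$. Each time belongs to $n+J_l$ for at most $2|J_l|$ integers $n$. By (B.2),

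$$
\sum_n\mathbb E[E_n;\,T>m']\le4d\varepsilon b.
$$

We can therefore fix $n$ with $\mathbb E[E_n;T>m']\le C\Lambda^2\varepsilon$. By (B.3) and Markov's inequality, the events $\{T>m'\}$, $\{E_n\le\Lambda^3\varepsilon\}$ and $\mathcal E$ occur together with probability at least $\frac12-o(1)$.

The inequality $\operatorname{kl}(x,y)\ge(\sqrt{x_i}-\sqrt{y_i})^2$ implies

$$
|x_i-y_i|\le2\sqrt{x_i\operatorname{kl}(x,y)}+\operatorname{kl}(x,y).
$$

Since $Z=O(\Lambda^{3/2})$, it follows that with probability at least $\frac12-o(1)$,

$$
T>m'\quad\text{and}\quad\Big|\frac1{|J_l|}\int_{J_l}(\lambda-\tilde\lambda)(n+s)\,ds\Big|\le\Lambda^3e^{-\Lambda}\quad\text{for all }l\le d. \tag{B.5}
$$

Given the events after $n-B$ and the seeds after $n$, the averages of $\tilde\lambda$ in (B.5) are jointly determined by $S_n$. Their array thus has at most $2^M$ possible values.

### B.3 A determinant estimate

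**Lemma B.1.** *As $s_l$ ranges over $J_l$ and $u_k$ over $J_k$, the determinant $\det[\varphi'(s_l+u_k)]_{l,k\le d}$ has constant sign. Its least absolute value $\mathcal D_*$ satisfies*

$$
\log\mathcal D_*\ge-(p+1)\sum_kz_k-\sum_k\frac{\pi^2}{2g_k}-O(\Lambda^2\log\Lambda).
$$

*Proof.* Write $\Delta(x)=\prod_{k<l}(x_l-x_k)$ and $\gamma_q=\prod_{k=0}^{d-1}(q)_k/k!$, where $(q)_k$ is the rising factorial. The formula of Gross and Richards (1989) states that, for $q>0$ and $|x_ly_k|<1$,

$$
\det[(1-x_ly_k)^{-q}]=\gamma_q\Delta(x)\Delta(y)\int_{U(d)}\det(\mathrm{Id}-XUYU^*)^{-(q+d-1)}\,dU.
$$

Here $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and $dU$ is Haar probability measure.

Now let $x,y$ be positive increasing sequences. Apply the formula to $-1/(x_l+y_d)$ and $y_k-y_d$. After cancellation it reads

$$
\mathcal D_q:=\det[(x_l+y_k)^{-q}]=\gamma_q\Delta(x)\Delta(y)\int_{U(d)}\det(X+UYU^*)^{-(q+d-1)}\,dU.
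$$

Hence $\mathcal D_q/\gamma_q$ is positive and, by Hölder's inequality, log-convex in $q$. Borchardt's classical identity gives

$$
\mathcal D_2=\mathcal D_1\operatorname{per}[(x_l+y_k)^{-1}]\ge\mathcal D_1\prod_k(x_k+y_k)^{-1}.
$$

We have $\gamma_1=1$, $\gamma_2=d!$ and $\gamma_{p+1}\ge1$. Extrapolating from $q=1,2$ to $q=p+1>2$ by log-convexity gives

$$
\mathcal D_{p+1}\ge\mathcal D_1\,(d!)^{-p}\prod_k(x_k+y_k)^{-p}. \tag{B.6}
$$

Take $x_l=c+s_l$ and $y_k=u_k$. Both $x_k$ and $y_k$ equal $e^{z_k}(1+O(\Lambda^{-3}))$. Cauchy's determinant formula gives

$$
\mathcal D_1=\prod_k\frac1{x_k+y_k}\prod_{k<l}\frac{(x_l-x_k)(y_l-y_k)}{(x_l+y_k)(x_k+y_l)}.
$$

Each factor in the second product is $\tanh^2((z_l-z_k)/2)\,(1+O(\Lambda^{-2}))$. These errors contribute $O(d^2\Lambda^{-2})=O(\Lambda^2)$ to the logarithm. Since $z_l-z_k\ge(l-k)g_k$, equation (S.1) gives

$$
\sum_{l>k}2\log\coth\frac{z_l-z_k}2\le\frac{\pi^2}{2g_k}.
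$$

Insert these estimates in (B.6), and note that $\varphi'(t)$ is a fixed multiple of $(c+t)^{-p-1}$. ∎

### B.4 A small-ball bound

Choose a set $\mathcal J$ of $r$ nodes whose columns in $A$ are linearly independent. The immigrants at node $j$ that never have a child form a Poisson process of rate $\mu_j\exp(-\sum_i\alpha_{ij})>0$. These processes are independent of one another and of all other clusters.

Describe points by their age $u$ at time $n$, and put $w_k=e^{z_k}\Lambda^{-4}\ge\Lambda^2$. For $j\in\mathcal J$ and $k\le d$, form *group $(j,k)$* from the childless immigrants at node $j$ with $u\in J_k$. Each is included independently with probability $\exp(-(u-e^{z_k})^2/(2w_k^2))$. The group size $n_{jk}$ is Poisson with mean of order $w_k$. Given this size, the ages are independent $\mathcal N(e^{z_k},w_k^2)$ variables conditioned to lie in $J_k$.

Let $\bar u_{jk}$ be the mean age of the group. Let $\mathcal G$ record everything except these means: all other events, all seeds, the group sizes, and the deviations of the ages from their group means. In particular, the events after $n-B$ are $\mathcal G$-measurable.

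Given $\mathcal G$, the means are independent. Each has the $\mathcal N(e^{z_k},w_k^2/n_{jk})$ law, restricted to the interval of values that keep its group inside $J_k$.

With probability $1-o(1)$, every group has $n_{jk}\ge w_k/C$ and all its deviations are at most $\Lambda w_k/2$ in absolute value. The first statement follows from the Poisson lower tail. For the second, the expected total number of group points farther than $\Lambda w_k/4$ from $e^{z_k}$ is at most $CdLe^{-\Lambda^2/32}=o(1)$.

Work on this $\mathcal G$-measurable event. Each admissible interval then contains $[e^{z_k}-\Lambda w_k/2,\ e^{z_k}+\Lambda w_k/2]$. The conditional density of $\bar u_{jk}$ is therefore at most $\sqrt{n_{jk}}/w_k$.

For $j\in\mathcal J$, consider the map $\Phi^j$ of $(\bar u_{j1},\dots,\bar u_{jd})$ with coordinates

$$
\Phi^j_l=\sum_k\ \sum_{u\in\text{group }(j,k)}\frac1{|J_l|}\int_{J_l}\varphi(s+u)\,ds,\qquad l\le d.
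$$

By multilinearity in rows and columns, its Jacobian determinant is $\prod_kn_{jk}$ times an average of the determinants in Lemma B.1. Its absolute value is thus at least $\mathcal D_*\prod_kn_{jk}$.

The map is also injective on the product of the admissible intervals. Indeed, it is a sum of functions of one coordinate each. The difference of two of its values is therefore the difference of the arguments multiplied by a matrix of averaged derivatives. This matrix is nonsingular by the same multilinearity argument.

By change of variables, the conditional probability that $\Phi^j$ falls in a given cube of side $C\Lambda^3e^{-\Lambda}$ is at most

$$
\begin{aligned}
\frac{(C\Lambda^3e^{-\Lambda})^d}{\mathcal D_*\prod_k\sqrt{n_{jk}}\,w_k}
&\le\exp\Big(\sum_k\Big[-\Lambda+az_k+\frac{\pi^2}{2g_k}\Big]+O(\Lambda^2\log\Lambda)\Big)\\
&=\exp\big(-\Sigma+O(\Lambda^2\log\Lambda)\big).
\end{aligned} \tag{B.7}
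$$

Let $\Gamma$ be a left inverse of the submatrix of $A$ with columns $\mathcal J$. For $j\in\mathcal J$, the average of $(\Gamma\lambda)_j$ on $n+J_l$ equals $\Phi^j_l$ plus a $\mathcal G$-measurable term. Hence (B.5) forces $(\Phi^j)_{j\in\mathcal J}$ into one of at most $2^M$ $\mathcal G$-measurable products of $r$ cubes of side $C\Lambda^3e^{-\Lambda}$.

The $\Phi^j$ are conditionally independent, so (B.7) gives

$$
\tfrac12-o(1)\le2^M\exp\big(-r\Sigma+O(\Lambda^2\log\Lambda)\big).
$$

Combine this with (B.4), and substitute $\Lambda=\frac12\log(1/\varepsilon)$ and $a=(2p-1)/2$. This proves Theorem 3.2. ∎

## C Proof of Lemma 3.1

Take $\omega=\pi-1/\log K$. The map $v=y^{\pi/(2\omega)}$ sends the sector onto the right half-plane. As $y$ ranges over $[1/2,2K]$, $\log v$ ranges over an interval of length $H=(\frac12+o(1))\log K$.

Extend this interval by $\sqrt H$ on each side, and cover it by a grid $\log v_0,\dots,\log v_{Q-1}$ of spacing $g=H^{-1/2}$. Then $Q=(1+o(1))H/g$. Each point of the original interval has at least $\lfloor H\rfloor$ grid points on either side, the $i$-th of them at distance at most $ig$. By (S.1), on that interval,

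$$
\prod_{k<Q}\Big|\frac{v-v_k}{v+v_k}\Big|\le\exp\Big(-2\sum_{i\le H}\log\coth\frac{ig}2\Big)=:e^{-\rho'Q},
\qquad \rho'=(1+o(1))\frac{\pi^2}{2H}.
$$

Extend $(v_k)$ periodically. The Takenaka–Malmquist functions

$$
\psi_k(v)=\frac{\sqrt{2v_k}}{v+v_k}\prod_{i<k}\frac{v-v_i}{v+v_i}
$$

are orthonormal in the Hardy space $H^2$ of the half-plane, with squared norm $\frac1{2\pi}\int|\psi(\mathrm it)|^2dt$. They are complete, because a function orthogonal to all of them vanishes to infinite order at $v_0$.

Expand $f/(1+v)$, whose norm is at most one, in this basis, and set $e_k=(1+v)\psi_k$. This proves property 2.

Every factor in the product defining $\psi_k$ has modulus at most one, and every full period contributes at most $e^{-\rho'Q}$. Differentiation produces $O(k+1)$ terms, each of which disturbs at most one period. Hence $|e_k|+|e_k'|\le C_K(k+1)e^{-\rho'k}$. Taking $\rho=\rho'(1-1/\log K)$ proves properties 1 and 3. ∎

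## D Proof of Theorem 3.3

Constants may now depend on $K$ and $\theta'$. The hierarchy of levels adapts the merge-and-reduce method of Bentley and Saxe (1980), which Braverman et al. (2019) used for polynomial decay. Note that $j_1=O(\log b)$, and that after every update all $j$-cells of level $j$ are regular, whatever the data.

### D.1 Memory

Integration by parts on each regular cell gives $|m_k|\le CR_je^{-\rho k}$. The logarithm of the number of rounded moment sequences at level $j$ is therefore at most

$$
r\sum_{k<\Lambda_j/\rho}(\Lambda_j-\rho k+C)\le\frac{r\Lambda_j^2}{2\rho}+O(\log b).
$$

Compression preserves cell masses. Hence the mass of a $j$-cell at level $j$ always has the form $A(x-y\bar\lambda)$, where $x$ is a nonnegative integer vector and $y\in\{0,\dots,K^j\}$. Since $A\ge0$, regularity bounds by $b^{O(1)}$ every coordinate of $x$ that belongs to a nonzero column. The masses thus cost $O(\log b)$ bits per level. The clock and the two statistics cost $O(\log b)$ bits in total.

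Finally, $\Lambda_j=[\log(1/\delta)-aj\log K+O(\log\log b)]_+$ and $j_0\log K=\log B+O(1)$. Comparing the sum over $j\ge j_0$ with an integral gives

$$
M\log2\le\frac{r\,[\log(1/\delta)-a\log B]_+^3}{6a\rho\log K}+o(\log^3b),
$$

which is the stated bound.

### D.2 Accuracy of the surrogate

**Lemma D.1.** *Let $n_0=\lceil\kappa\rceil+1$. For a suitable $C_1$, on $\mathcal E$ and for every pre-change history,*

$$
|\hat\lambda(t)-\lambda(t)|\le b^{o(1)}\big(\delta+(1+t-\kappa)^{1-p}\big),\qquad n_0<t\le\kappa+2b^2.
$$

*Proof.* Write $t'=t-\kappa$. On $\mathcal E$ we have $\lambda_i(t)\in[\mu_i,Z^2]$, so it suffices to bound the error of (3.2) before projection.

Call $\int\varphi(t-v)\sigma(dv)$ the *effect* of a signed measure $\sigma$. Suppose $\sigma$ is supported on a cell that ends at distance $x$ before $t$, and its partial masses are bounded by $R$. Integration by parts then gives

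$$
|\text{effect}|\le2R\,\varphi(x). \tag{D.1}
$$

Since $\bar\lambda=\mu+A\bar\lambda$,

$$
\Big|\bar\lambda+\int_{(n_0-1,t)}\varphi(t-v)\,\nu(dv)-\lambda(t)\Big|\le CZ(1+t')^{1-p}.
$$

The remaining error is the effect of $\hat\nu_{n_0}$ plus the effects of all later modifications. We bound these in turn.

*The initial surrogate.* By (D.1), its effect is at most

$$
C\sum_{j\le j_1}R_j(K^j+t-n_0)^{-p}\le b^{o(1)}(1+t')^{1-p}.
$$

*Compressions.* For a point of age $u$, put $y=uK^{-j}-\frac12$. For $s\ge0$,

$$
(K^j+s)^p\varphi(s+u)=(p-1)c^{p-1}\Big(\frac{K^j+s}{c+s+K^j/2+K^jy}\Big)^p.
$$

The right side is analytic on $|\arg y|<\omega$. It is bounded there uniformly in $s$ and $j$, because $|x+z|\ge\cos(\omega/2)(x+|z|)$ for $x>0$ and $|\arg z|<\omega$. We can therefore expand it by Lemma 3.1.

For two measures with regular cells and the same code, each retained moment differs by at most $C\delta K^{jp}$. Their omitted moments have total size at most $CR_je^{-\Lambda_j}\le C\delta K^{jp}$. A compression made $s$ time units before $t$ thus has effect at most $C\delta(\log b)(1+sK^{-j})^{-p}$.

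Compressions at level $j$ are $K^j$ apart and $p>1$. Summing over times and levels gives at most $C\delta\log^2b$.

*Cells leaving the last level.* These are regular $j_1$-cells, and the $i$-th most recent one ends at distance at least $iK^{j_1}$ from $t$. By (D.1), their total effect is at most $CZK^{-aj_1}\le CZ\delta$.

*Irregular cells.* Put $\ell_j=K^{j/(2p-2)}$. Call a $j$-cell *late* if its left endpoint is at least $\kappa+\ell_j$. Subcells of late cells are late.

On $\mathcal E$, Lemma 2.1 shows that every subinterval of a late $j$-cell with integer endpoints has $\nu$-mass of norm at most

$$
C\big(ZK^{j/2}+K^j\ell_j^{1-p}\big)\le C_2ZK^{j/2}.
$$

Enlarge $C_2$ so that all partial masses of post-change unit cells are at most $C_2Z$, and set $C_1=2C_2$. Then no cell entering level zero after time $n_0$ is irregular.

By induction on $j$, no late $j$-cell is irregular when it enters level $j$. None of its subcells has been erased, and compression preserves masses. Its partial masses therefore agree with those of $\nu$ at the endpoints of its $(j-1)$-cells. Between these endpoints they change by at most $R_{j-1}\le R_j/2$, so they are bounded by $R_j$.

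It remains to treat erased cells that are not late, for $j\ge1$. Such a cell consists of $K$ regular $(j-1)$-cells, so its partial masses are at most $CR_j$. At most $3+\ell_jK^{-j}$ such cells enter level $j$ after time $n_0$, and each ends at least $K^j$ before $t$.

If $t'\le4\ell_j$, then (D.1) bounds their total effect by

$$
CZK^{-aj}\le CZK^{-j/2}=CZ\ell_j^{1-p}\le CZ(1+t')^{1-p}.
$$

If $t'>4\ell_j$, their distance from $t$ is at least $\max\{K^j,\ t'-\ell_j-K^j\}\ge(t'+K^j)/C$. Their total effect is then at most

$$
CZK^{j/2}(3+\ell_jK^{-j})(t'+K^j)^{-p}\le CZ(1+t')^{1-p}.
$$

Summing over the $O(\log b)$ levels completes the proof. ∎

### D.3 Average run length

The process $\hat\lambda$ is predictable and bounded. Hence $e^{\xi_n}$ and $e^{\xi'_n}$ have conditional mean one under $\mathbb P_\infty$.

Define the Shiryaev–Roberts statistic by $U_0=0$ and $U_n=(1+U_{n-1})e^{\xi_n}$, and define $U_n'$ likewise. Then $U_n+U_n'-2n$ is a martingale. The increments of $W$ and $W'$ are rounded down, so $U_T+U_T'\ge2e^b$ at the alarm. If $\mathbb E_\infty T$ is finite, optional stopping and Fatou's lemma give $2\,\mathbb E_\infty T\ge2e^b$.

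### D.4 Detection delay

Condition on an arbitrary history $\mathcal H_\kappa$. Let $\tau$ be the first $n>n_0$ with

$$
\sum_{n_0<k\le n}(\xi_k-1/b)\ge b+\log2,
$$

capped at $n_0+\lceil b^2\rceil$. Unless the cap is reached, $T\le\tau$. Put $x=\mathbb E(\tau-\kappa)$.

Each $\xi_k^+$ is at most $C\log Z$ times a unit count. By Lemma 2.1, the expected maximum of these increments is $b^{o(1)}$. Therefore

$$
\mathbb E\int_{n_0}^\tau\big[\operatorname{kl}(\lambda,\mu)-\operatorname{kl}(\lambda,\hat\lambda)\big]dt
=\mathbb E\sum_{n_0<k\le\tau}\xi_k\le b+x/b+b^{o(1)}. \tag{D.2}
$$

Since $\hat\lambda\ge\mu$, we have $\operatorname{kl}(\lambda,\hat\lambda)\le C|\lambda-\hat\lambda|^2$. Use Lemma D.1 on $\mathcal E$, and the Cauchy–Schwarz inequality with Lemma 2.1 on $\mathcal E^c$. With $\Psi$ as in Section A, this gives

$$
\mathbb E\int_{n_0}^\tau\operatorname{kl}(\lambda,\hat\lambda)\,dt\le b^{o(1)}\big(\delta^2x+\Psi(1+x/b)\big)+o(1)=o(\varepsilon)(b+x).
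$$

The interval $(\kappa,n_0]$ contributes $O(1)$ to the integral in Lemma 2.2. That lemma and (D.2) now give $Ix\le b+o(\varepsilon)(b+x)$, so

$$
x\le(1+o(\varepsilon))\,b/I.
$$

In particular, the cap is reached with probability at most $C/b$.

It remains to bound the delay after the cap. Since $\bar\lambda\ge\mu$, the increment $\xi_n'$ is nondecreasing in the counts. After any integer time beyond $\kappa$, the events include a copy of the network started empty that is independent of the past. For this copy, the mean of $\xi_n'$ tends to $\operatorname{kl}(\bar\lambda,\mu)>0$.

By Lemma 2.1, the chart $W'$ therefore crosses its threshold within the next $Cb$ steps with conditional probability at least one half. Repeating this argument bounds the expected remaining time by $2Cb$, whatever the history. Thus

$$
\mathbb E_\kappa[(T-\kappa)^+\mid\mathcal H_\kappa]\le x+O(1)\le(1+\varepsilon)\,b/I
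$$

for large $b$, uniformly in $\kappa$ and $\mathcal H_\kappa$. This proves Theorem 3.3, and with it Theorem 3.1. ∎
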